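# Conditional Inference on Winners from Combinatorial Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decisionmaker has independent normal estimates for $n$ units, with known and comparable variances, and picks the best-looking subset from a menu. We ask how precisely its value can be learned with coverage conditional on which subset won. Consider the means at which selection biases no single estimate by more than a fixed number $B\ge2$ of standard errors. Over these means, and for every menu, the winner's average value can be learned consistently if and only if the adjacent vertices of the menu's polytope drop a uniformly vanishing share of the winner's units. The worst-case factor by which conditioning inflates standard errors is, up to a logarithmic factor, the square root of the largest number of units changed along an edge. When that number is bounded, clustering units by their runner-up gives asymptotically exact conditional coverage for the value of a large winner. If the top third of units is selected and the means have a known bound, the interval has expected length $O(\log n/\sqrt n)$. In the same problem, the optimal quantile-unbiased and hybrid estimators of Andrews, Kitagawa, and McCloskey (2024) are inconsistent at equal means and variances.

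Andrews, Kitagawa, and McCloskey (2024), henceforth AKM, show that conditional coverage is needed when attention to a study depends in an unknown way on which option won. They derive optimal quantile-unbiased procedures with this guarantee. In their neighborhoods application (Online Appendix G), the winner is the best-looking third of the tracts in a commuting zone. It is one of exponentially many options, and its estimated value averages many independent estimates. This paper determines when the precision gained by averaging survives conditioning.

Section A introduces the model. Section B shows that exact unbiasedness can forfeit all of this precision, and constructs an estimator that recovers it when the edges of the menu are short. Section C gives lower bounds and the resulting characterization. Section D provides standard errors. Section E collects the proofs.

## A Setting

This section defines the edges and margins of a menu, and then the parameter space.

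### A.1 Menus, Edges, and Margins

We observe independent $Z_i\sim N(\mu_i,\sigma_i^2)$, $i=1,\dots,n$, with known $\sigma_i\in[1,\bar\sigma]$. The menu is any $\Theta\subseteq\{0,1\}^n$ in which each unit is included by some option and omitted by another. The winner is $\hat\theta=\operatorname{argmax}_{\theta\in\Theta}\theta'Z$. Fix $\theta\in\Theta$, and write $Pr_{\mu|\theta}$ and $E_{\mu|\theta}$ for probability and expectation given $\hat\theta=\theta$.

The target is $\tau=\eta'\mu$, where $\eta\ne0$ may depend on $\theta$. Let $J$ be the support of $\eta$ and $N=|J|$. The conventional estimate is $Y=\eta'Z$, with standard error $s=(\sum_i\eta_i^2\sigma_i^2)^{1/2}$. Put
$$\epsilon_i=2\theta_i-1,\qquad w_i=\epsilon_i\eta_i\sigma_i^2 .$$
For a vector $u$ and a set of units $D$, write $u(D)=\sum_{i\in D}u_i$. The target is *aligned* if all $w_i\ge0$. Examples are the winner's average value, $\eta=\theta/N$, and its advantage over a benchmark $\bar\theta\in[0,1]^n$, $\eta=\theta-\bar\theta$.

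An *edge* $e$ is the set of units on which $\theta$ differs from an adjacent vertex of $\operatorname{conv}\Theta$. Define
$$\bar\ell=\max_e|e|,\qquad \ell=\max_e|e\cap J| .$$

- If exactly $k$ units are chosen, overall or within each of several disjoint groups, edges are swaps and $\bar\ell=2$.
- Suppose individuals are assigned to $d$ programs with capacity limits, so that units are individual–program pairs. Reassignments decompose into simple paths and cycles among programs, so $\bar\ell\le2d$.
- If $N$ workers are matched to $N$ jobs, two matchings that differ by one cycle are adjacent. For the winner's value, $\ell=N$.

The *runner-up for unit $i$* is the best-looking option that reverses the decision on $i$. The *margin* $\Delta_i$ is the amount by which the winner beats it:
$$\Delta_i=\theta'Z-\max\{\tilde\theta'Z:\tilde\theta\in\Theta,\ \tilde\theta_i\ne\theta_i\}.$$
Computing all margins takes $n$ further optimizations. Units with the same runner-up form a *cluster* $\Gamma$, with common margin $\Delta_\Gamma$.

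### A.2 The Parameter Space

With unrestricted means, every conditionally valid interval has infinite worst-case expected length (Proposition 4 below). For $B\ge2$ we therefore consider
$$\mathcal M_\theta(B)=\{\mu:\ |E_{\mu|\theta}Z_i-\mu_i|\le B\sigma_i\text{ for all }i\}.$$
This limits the curse on each unit separately. The bias of $Y$ can still be of order $\sqrt N$ standard errors.

**Proposition 1**

*(a) If $|\mu_i|\le M$ for all $i$, then for every $\theta$, $\mu\in\mathcal M_\theta(B)$ with $B=1+\bar\ell\,(M+\bar\sigma\sqrt{2\log(n+1)})$.*

*(b) For every $\mu\in\mathbb R^n$, $Pr_\mu\{\mu\notin\mathcal M_{\hat\theta}(B)\}\le2ne^{-B^2/2}$.*

With bounded means, coverage on $\mathcal M_\theta(B)$ thus gives conditional coverage for every winner, however improbable. With no restriction on the means, any $B\ge\sqrt{2\log(2n/\beta)}$ gives conditional coverage outside a set of winners of total probability at most $\beta$.

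Fix $\alpha\in(0,1/4]$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\bar\sigma$, unless stated otherwise.

## B Conditional Inference

This section first bounds the performance of exactly unbiased procedures, and then introduces an alternative.

### B.1 The Cost of Exact Unbiasedness

**Proposition 2**

*Let the target be aligned, fix $\mu$, and suppose that the bias $W=E_{\mu|\theta}Y-\tau$ is at least $4s$. Let $q\in(0,1)$. Suppose an estimator $\tilde\tau$ satisfies $Pr_{\tilde\mu|\theta}\{\tilde\tau\ge\eta'\tilde\mu\}=q$ for all $\tilde\mu$ in an open set that meets the hyperplane $\eta'\tilde\mu=\tau+W/4$. Then*
$$Pr_{\mu|\theta}\{\tilde\tau\ge\tau+W/4\}\ \ge\ q^2\,(1-16s^2/W^2).$$
*The same bound holds for the hybrid $q$-quantile estimator of AKM.*

Consider the average value of the top third, with $\mu=0$ and $\sigma_i=1$. By symmetry $W$ equals the unconditional bias, which tends to about $1.09$, while $s\to0$. Every exactly median-unbiased estimator is therefore inconsistent, even if unbiasedness is required only on $[-1,1]^n$. The equal-tailed conditional interval of AKM does not shrink either. This agrees with their Proposition 7, which establishes optimality among quantile-unbiased procedures.

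Other results on the length of the truncated-normal intervals of Lee et al. (2016) appear in Kivaranovic and Leeb (2021) and, for proportional dimensions, in arXiv:2612.41785. Common remedies randomize the selection (Tian and Taylor, 2018; Bakshi et al., 2026) or give up conditional coverage (Zrnic and Fithian, 2024; Shi and Barber, 2026). We keep the selection rule and the conditioning, and drop exact unbiasedness.

### B.2 A Margin-Corrected Estimator

For an integer $m\ge1$, set $b=2(B+3\sqrt m)$ and
$$K(r)=b\,e^{-br}\sum_{j=1}^m\binom mj\frac{(-br)^{j-1}}{(j-1)!},\qquad r\ge0 .$$
Define
$$\hat\tau=Y-\sum_iw_iK(\Delta_i).\tag{1}$$
The conditional bias of $Y$ is a weighted sum of the densities of the margins at zero. The kernel $K$ estimates these densities from one side, with bias exponentially small in $m$.

**Proposition 3**

*For every menu, winner, and target, and every $\mu\in\mathcal M_\theta(B)$,*
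$$\big(E_{\mu|\theta}(\hat\tau-\tau)^2\big)^{1/2}\le r^*:=s\Big[\sqrt{2\ell-1}\,\Big(1+\sqrt{\bar\sigma(1+mbB)}\Big)+2^{-m-1}b\sqrt N\Big].$$
*Hence $\hat\tau\pm r^*/\sqrt\alpha$ has conditional coverage at least $1-\alpha$ on $\mathcal M_\theta(B)$. For $m=\lceil1+\log(N/\ell)\rceil$,*
$$r^*\le Cs\sqrt{\ell\,mB(B+\sqrt m)}.\tag{2}$$

Given $B$, neither the number of options nor the probability that $\theta$ wins enters this bound.

The closest earlier estimators are unconditional. Gupta and Rusmevichientong (2021) debias in-sample values by smoothing Stein's identity. Gupta, Huang, and Rusmevichientong (2021) use sensitivity analysis for general feasible sets. They bound the variance through a stability condition and, for weakly coupled problems, obtain relative errors of order $n^{-1/3}$ or $n^{-1/4}$, up to logarithms and uniformly over policy classes. For threshold rules, Chen et al. (2025) use a sinc kernel to estimate expected welfare at the optimal rate $(\log n)^{1/4}/\sqrt n$. Estimator (1) shares their idea of a very high-order kernel.

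Conditioning on the winner restricts the data to a cone with possibly exponentially many facets, on which the margins are dependent. Lemma 3 below controls this dependence using only $\ell$.

## C Optimal Length

This section shows that the dependence on edges cannot be avoided. Define
$$\mathcal L^*(\eta)=\inf_{CI}\ \sup_{\mu\in\mathcal M_\theta(B)}E_{\mu|\theta}|CI|,$$
where the infimum is over all intervals with conditional coverage at least $1-\alpha$ on $\mathcal M_\theta(B)$. By Chebyshev's inequality, lower bounds on $\mathcal L^*$ also bound the worst-case root mean squared error of any estimator.

### C.1 Arbitrary Menus

**Proposition 4**

*For every menu, winner, and target, $\ \mathcal L^*(\eta)\ge c\,\big(s+B\max_e|w(e)|\big)$.*

Together with Proposition 3, this gives the main characterization.

**Corollary 1**

*For every menu and winner, and every $B\ge2$, the following hold.*

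*(a) If $\theta\neq0$, then for the winner's average value*
$$cB\,\frac\ell N\ \le\ \mathcal L^*(\theta/N)\ \le\ CB\sqrt{\frac\ell N}\,\Big(1+\log\frac N\ell\Big)^{3/4}.$$
*Along any sequence of problems with $B$ and $\bar\sigma$ fixed, $\mathcal L^*(\theta/N)\to0$ if and only if $\ell/N\to0$.*

*(b) Over all linear targets,*
$$cB\sqrt{\bar\ell}\ \le\ \sup_{\eta\ne0}\frac{\mathcal L^*(\eta)}{s}\ \le\ CB\sqrt{\bar\ell}\,\Big(1+\log\frac n{\bar\ell}\Big)^{3/4}.$$

Consistent conditional inference is thus possible when many people are assigned to a few programs, and impossible for one-to-one matching. The lower bounds concern $\mathcal M_\theta(B)$. Their proofs may use large means, and we do not claim them for a bounded cube.

### C.2 Sharpness of the Upper Bound

**Proposition 5**

*Let $\sigma_i=1$. Divide the units into bundles of size $\ell$, and let the menu contain all unions of bundles. For $\theta=\eta=(1,\dots,1)'$ and $m=\lceil1+\log(n/\ell)\rceil$,*
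$$\mathcal L^*(\eta)\ge c\,s\sqrt{\ell\,mB\big(B+\sqrt{m/\ell}\big)} .$$

For these menus, (2) is optimal up to a constant whenever $\ell$ is bounded or $B\ge\sqrt m$. With $\ell=1$ and $B$ fixed, the optimal length for the average value has exact order $(\log n)^{3/4}/\sqrt n$. For a general menu, we do not determine where the rate lies between the two bounds of Corollary 1(a).

## D Uniform Asymptotic Validity

The interval in Proposition 3 is conservative. This section shows that exact asymptotic coverage results from clustering by runner-up. Let
$$\hat s^2=s^2+\sum_\Gamma K(\Delta_\Gamma)^2\,w(\Gamma)^2 .$$

**Proposition 6**

*Consider any sequence of menus, winners, aligned targets, and means $\mu\in\mathcal M_\theta(B)$, where $B$ and $m$ may vary. Suppose that $\bar\sigma$ and $\ell$ are bounded, $m\ge\log_2N$, and $(mb)^5\max_i|\eta_i|/s\to0$. Then, conditional on $\hat\theta=\theta$,*
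$$(\hat\tau-\tau)/\hat s\to_dN(0,1),\qquad E_{\mu|\theta}\,\hat s^2=O(s^2mbB).$$

**Corollary 2**

*Fix $\bar\sigma$, $M$, $\kappa>0$, and a bound on $\bar\ell$. Let the target be the winner's average value. Take $B$ from Proposition 1(a) and $m=\lceil\log_2N\rceil$. As $n\to\infty$, the conditional coverage of $\hat\tau\pm z_{1-\alpha/2}\hat s$ tends to $1-\alpha$, and its conditional expected length is $O(\log n/\sqrt N)$. Both statements hold uniformly over menus, means in $[-M,M]^n$, and winners with $N\ge n^\kappa$ units that satisfy the edge bound.*

The asymptotic results in Appendix F of AKM allow non-normal data, but fix the menu and weight coverage errors by the probability of the winner. Corollary 2 assumes normality, allows exponentially large menus, and uses no such weights. The choices of $m$ and $b$ are made for rates and have not been tuned for moderate samples.

## E Proofs

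We first state four lemmas and prove them, and then prove the results above. Unless indicated otherwise, $E$, $Pr$, and $\|\cdot\|_p$ are conditional on $\hat\theta=\theta$. Write
$$x_i=\epsilon_iZ_i,\qquad\xi_i=\frac{\epsilon_i(Z_i-\mu_i)}{\sigma_i},\qquad R_i=\frac{\Delta_i}{\sigma_i},\qquad t_i=\xi_i-R_i,\qquad a_i=\frac{w_i}{\sigma_i}.$$
Also put $H=mb$, $K_i(r)=\sigma_iK(\sigma_ir)$, and $\bar K(r)=\int_r^\infty K$. Then $\sum_ia_i^2=s^2$, $t_i\le\xi_i$, and
$$\hat\tau-\tau=\sum_ia_i\big(\xi_i-K_i(R_i)\big).\tag{3}$$

Let $h=\phi/(1-\Phi)$ be the normal hazard function. Let $E_t$ and $\mathrm{sd}_t$ refer to a variable $R$ with density
$$f_t(r)=h(t)e^{-tr-r^2/2},\qquad r\ge0 .$$
We use the standard facts $t<h(t)\le t_++1$, $\ 0<h'<1$, $\ f_t\le1+h(t)$, $\ E_tR=h(t)-t$, and $\mathrm{sd}_tR\le1$. Finally, $\zeta$ denotes a standard normal variable, so that $\|\zeta\|_p\le\sqrt p$.

### E.1 Auxiliary Lemmas

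**Lemma 1**

*(a) Up to a null set, $\hat\theta=\theta$ if and only if $x\in\mathcal X=\{x:x(e)\ge0\text{ for all edges }e\}$. On $\mathcal X$, $\Delta_i=\min_{e\ni i}x(e)$. Both $t_i$ and the almost surely unique minimizer $e(i)$ are functions of $x_{-i}$. Given $x_{-i}$, $R_i$ has density $f_{t_i}$, so $E[\xi_i|x_{-i}]=h(t_i)$.*

*(b) For every vector $d$ and $p\ge1$, $\|d'\xi-Ed'\xi\|_p\le|d|\,\|\zeta\|_p$.*

In particular, each cluster is contained in an edge.

**Lemma 2**

*(a) $\bar K(0)=1$, $\ |\bar K(r)|\le e^{-br/2}$, $\ |K|\le K(0)=H$, and $|K'|\le H^2$.*

*(b) The bias $\psi_i(t)=h(t)-E_tK_i(R)$ satisfies $|\psi_i(t)|\le(t_++\sqrt m)^{m+1}/b^m$.*

*(c) $E_tK_i(R)^2\le\bar\sigma(1+Hh(t))$ for all $t$, and $E_tK_i(R)^2\ge Hh(t)/16$ for $t\le b$.*

**Lemma 3**

*For $i\in J$, let $g_i(r,t)$ be smooth, and suppose it and its derivatives have polynomial growth. Put $D_i=g_i(R_i,t_i)-E[g_i(R_i,t_i)|x_{-i}]$. Then for every $\mu$ and all constants $d_i$,*
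$$E\Big(\sum_{i\in J}d_iD_i\Big)^2\le(2\ell-1)\sum_{i\in J}d_i^2\,E\big(\mathrm{sd}_{t_i}(g_i)+\mathrm{sd}_{t_i}(\partial_tg_i)\big)^2 .$$

**Lemma 4**

*Suppose two priors on $\mathcal M_\theta(B)$ give mixtures of the laws $Pr_{\mu|\theta}$ within total variation $1/8$. Suppose $\tau\le\tau_0$ under one and $\tau\ge\tau_0+d$ under the other, each with prior probability at least $15/16$. Then $\mathcal L^*\ge d/4$.*

The ingredients have several antecedents. Conditioning on all other coordinates is the pseudo-likelihood idea of Besag (1975). The kernel iterates "twicing" (Stuetzle and Mittal, 1979) on an exponential density. Inequality (5) below is a version on a cone of the second-order Stein formula (Bellec and Zhang, 2021). Lemma 4 is the usual method of two priors, and building such priors from polynomials follows Lepski, Nemirovski, and Spokoiny (1999).

### E.2 Proofs for Auxiliary Lemmas

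**Proof of Lemma 1** If $\tilde\theta$ differs from $\theta$ on the set $D$, then $(\theta-\tilde\theta)'Z=x(D)$. The edge directions at a vertex generate its tangent cone, so $1_D=\sum_e\lambda_e1_e$ with $\lambda_e\ge0$. This gives the description of $\mathcal X$. For $i\in D$ we have $\sum_{e\ni i}\lambda_e=1$, so $x(D)\ge\min_{e\ni i}x(e)$ on $\mathcal X$. This gives the formula for $\Delta_i$.

Neither $\Delta_i-x_i$ nor $e(i)$ depends on $x_i$. Given $x_{-i}$, the only constraint on $x_i$ is $\Delta_i\ge0$, and the rest of (a) follows.

Part (b) is Theorem 5.1 of Brascamp and Lieb (1976). It states that reweighting a normal law by a log-concave function, here $1_{\mathcal X}$, does not increase the central absolute moments of order $p\ge1$ of any linear functional. □

**Proof of Lemma 2** In terms of Laguerre polynomials,
$$\bar K(r)=e^{-br}L_{m-1}^{(0)}(br),\qquad K(r)=be^{-br}L^{(1)}_{m-1}(br),\qquad K'(r)=-b^2e^{-br}L^{(2)}_{m-1}(br).$$
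Part (a) follows from the bound $|L_k^{(j)}(y)|\le\binom{k+j}{k}e^{y/2}$ for $j,y\ge0$ (Olver et al., 2010, 18.14.8).

For (b), note that $K_i$ is the kernel $K$ with $b$ replaced by $b_i=b\sigma_i$. By the binomial theorem,
$$\int_0^\infty K_i(r)e^{-zr}dr=1-\Big(\frac z{z+b_i}\Big)^m,\qquad\operatorname{Re}z\ge0 .$$
With $z=t_++\mathrm i\zeta$ and $t_-=\max(-t,0)$, we have
$$f_t(r)=\frac{\phi(t_+)}{1-\Phi(t)}\,E_\zeta\big[e^{\mathrm i\zeta t_-}e^{-zr}\big].$$
The leading factor is at most $h(t_+)$. Since $h(t)=f_t(0)$ and $|z+b_i|\ge b$, we obtain $|\psi_i(t)|\le h(t_+)E_\zeta|z|^m/b^m$. Minkowski's inequality gives (b).

For (c), recall that $L^{(1)}_{m-1}=\sum_{k<m}L_k^{(0)}$ and that the summands are orthonormal for the weight $e^{-y}$. Hence $\int K_i^2e^{b_ir}dr=mb_i$, and
$$E_tK_i^2\le\bar\sigma H\sup_rf_t(r)e^{-br}.$$
If $t\ge-b$, the supremum is $h(t)$. If $t<-b$, then $f_t(r)\le e^{-(t+r)^2/2}$, and treating $r\le b/2$ and $r>b/2$ separately bounds the supremum by $e^{-b^2/8}$. The upper bound follows because $He^{-b^2/8}\le b^3e^{-b^2/8}/36\le1$.

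On $[0,1/(2mb_i)]$, part (a) gives $K_i\ge mb_i/2$. If $t\le b$, then $f_t\ge h(t)/2$ on this interval. This proves the lower bound. □

**Proof of Lemma 3** We first solve a one-dimensional equation. Let $\mathcal Au=(t+r)u-\partial_ru$. Suppose that $u(0)=0$ and that $u$ and $\partial_ru$ have polynomial growth. Integration by parts gives
$$E_t\,\mathcal Au=0,\qquad E_t(\mathcal Au)^2=E_t\big[u^2+(\partial_ru)^2\big].\tag{4}$$
For $g=g_i$, define
$$v(r,t)=\int_0^\infty\big(g(r+y,t)-E_tg\big)\,e^{-(t+r)y-y^2/2}\,dy .$$
Then $v$ is smooth, $v(0,t)=0$, and $\mathcal Av=g-E_tg$. For each $t$, $v$ and its derivatives have polynomial growth in $r$. By (4), $E_t[v^2+v_r^2]=\mathrm{sd}_t(g)^2$.

Differentiating in $t$ shows that $\mathcal Av_t$ equals $g_t-v$ plus a constant. Since $v_t(0,t)=0$, (4) gives $(E_tv_t^2)^{1/2}\le\mathrm{sd}_t(g_t-v)\le\mathrm{sd}_t(g_t)+(E_tv^2)^{1/2}$. Consequently,
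$$E_t(v_r-v_t)^2\le2\big(\mathrm{sd}_t(g)+\mathrm{sd}_t(g_t)\big)^2 .$$

Next, let $V$ be a compactly supported Lipschitz vector field on $\mathcal X$ with $|V_i|\le C_0\Delta_i$ for some $C_0$. Put $\mathcal DV=\sum_i(\xi_iV_i/\sigma_i-\partial_iV_i)$. We claim that
$$E(\mathcal DV)^2\le E\,\mathcal Q(V),\qquad\mathcal Q(V)=\sum_i\frac{V_i^2}{\sigma_i^2}+\sum_{i,k}\partial_kV_i\,\partial_iV_k .\tag{5}$$
Since $\Delta_i\le x(e)$ for $i\in e$, the map $T_\lambda(x)=x+\lambda V(x)$ sends $\mathcal X$ injectively into itself for small $|\lambda|$. Let $p$ be the conditional density of $x$, and set
$$\Lambda_\lambda(x)=\frac{p(T_\lambda x)}{p(x)}\det(I+\lambda\nabla V(x)).\tag{6}$$
The change of variables formula for Lipschitz maps gives $E\Lambda_\lambda\le1$. Uniformly in $x$,
$$\Lambda_\lambda=1-\lambda\,\mathcal DV+\tfrac12\lambda^2\big((\mathcal DV)^2-\mathcal Q(V)\big)+O(|\lambda|^3).$$
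Averaging over $\pm\lambda$ and letting $\lambda\to0$ proves (5).

Now take $V_i=d_i\sigma_iv(R_i,t_i)$ for $i\in J$, with $v$ built from $g_i$, and $V_i=0$ otherwise. Almost everywhere,
$$\partial_iV_i=d_iv_r,\qquad\partial_kV_i=d_i(v_r-v_t)1\{k\in e(i)\}\quad(k\ne i).$$
Thus $\mathcal DV=\sum_id_iD_i$. We may assume that the right side of the lemma is finite, in which case $V$, $\nabla V$, and $\mathcal DV$ are square integrable. Inequality (5) applies to $\chi(x/M)V(x)$ for a smooth cutoff $\chi$, and it passes to $V$ as $M\to\infty$.

Finally, $\sum_{i,k}\partial_kV_i\,\partial_iV_k\le\sum_{i,k\in J}(\partial_kV_i)^2$, and $e(i)$ contains at most $\ell-1$ other members of $J$. Therefore
$$E(\mathcal DV)^2\le\sum_{i\in J}d_i^2\,E\big[v^2+v_r^2+(\ell-1)(v_r-v_t)^2\big].$$
Condition the $i$th term on $x_{-i}$ and apply the one-dimensional bounds. □

**Proof of Lemma 4** Under the first mixture, a valid interval meets both $(-\infty,\tau_0]$ and $[\tau_0+d,\infty)$ with probability at least $1-2\alpha-2/16-1/8\ge1/4$. □

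### E.3 Proofs for Results in Sections A–C

**Proof of Proposition 1** For (a), Lemma 1 gives
$$\sigma_it_i=-\epsilon_i\mu_i-\sum_{j\in e(i)\setminus i}x_j\le\bar\ell\,\big(M+\bar\sigma\max_j(\xi_j)_-\big).$$
Given $x_{-j}$, $\xi_j$ is a standard normal truncated from below. Hence $Ee^{-\lambda\xi_j}\le e^{\lambda^2/2}$ for $\lambda>0$, and $E\max_j(\xi_j)_-\le\sqrt{2\log(n+1)}$. Now use $0\le E\xi_i=Eh(t_i)\le1+E(t_i)_+$.

For (b), Jensen's inequality shows that the unconditional moment generating function of $E_\mu[(Z_i-\mu_i)/\sigma_i\,|\,\hat\theta]$ is at most $e^{\lambda^2/2}$. Apply the Chernoff bound and a union bound. □

**Proof of Proposition 2** Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, $Z^\perp=Z-\Sigma\eta Y/s^2$, and $\tau_1=\tau+W/4$. Because the target is aligned, the selection event given $Z^\perp$ has the form $\{Y\ge y_0\}$, with $y_0$ a finite function of $Z^\perp$. Thus $R=(Y-y_0)/s$ has conditional density $f_u$, where $u=(y_0-\tau)/s$. If the target equals $\tau_1$, its density is $f_{u_1}$, where $u_1=(y_0-\tau_1)/s$.

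On the hyperplane $\eta'\tilde\mu=\tau_1$, the laws of $Z^\perp$ given selection form an exponential family of mutually equivalent measures. The parameters at which $\tilde\tau$ is unbiased contain an open set, so $Z^\perp$ is complete for them (Lehmann and Romano, 2005, Theorem 4.3.1). Hence, for almost every $Z^\perp$, the event $\{\tilde\tau\ge\tau_1\}$ has probability $q$ under $f_{u_1}$. The ratio $f_u/f_{u_1}$ is decreasing. By the Neyman–Pearson lemma, the event of this size with the smallest probability under $f_u$ is an upper tail $\{R>r_q\}$.

If $y_0-\tau\ge W/2$, then $u-u_1\le u_1$, so for $r\ge0$,
$$h(u+r)\le h(u_1+r)+u_1\le2h(u_1+r).$$
The functions $h(u+r)$ and $h(u_1+r)$ are the hazard rates of $f_u$ and $f_{u_1}$. The tail therefore has probability at least $q^2$ under $f_u$.

If instead $y_0-\tau<W/2$, then $E[Y-\tau|Z^\perp]=sh(u)\le3W/4$. This conditional expectation has mean $W$ and, by Lemma 1(b), variance at most $s^2$. By Chebyshev's inequality, this case has probability at most $16s^2/W^2$. The first claim follows.

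The hybrid estimator inverts the same distribution function, further truncated to within some distance $d$ of the hypothesized value. That function is decreasing in the hypothesized value, and the estimator lies in $Y\pm d$ (AKM, Proposition 5 and its proof). Suppose $y_0\ge\tau_1$ and $R>r_q$. If $Y>\tau_1+d$, the estimator exceeds $\tau_1$. Otherwise the extra truncation at $\tau_1$ removes only mass above $Y$. The distribution function at $Y$ then remains at least $1-q$, and the estimator is again at least $\tau_1$. □

**Proof of Proposition 3** By (3), $\hat\tau-\tau=\sum_ia_iD_i+\sum_ia_i\psi_i(t_i)$, where $D_i$ corresponds to $g_i(r)=r-K_i(r)$. Since $Eh(t_i)=E\xi_i\le B$, Lemmas 2(c) and 3 give
$$\Big\|\sum_ia_iD_i\Big\|_2\le s\sqrt{2\ell-1}\,\big(1+\sqrt{\bar\sigma(1+HB)}\big).$$
By Lemma 1(b),
$$\|(t_i)_++\sqrt m\|_{2m+2}\le B+\sqrt{2m+2}+\sqrt m\le b/2 .\tag{7}$$
Lemma 2(b) then gives $\|\psi_i(t_i)\|_2\le2^{-m-1}b$. The first bound follows from $\sum_i|a_i|\le s\sqrt N$, and coverage follows from Chebyshev's inequality. For (2), note that $2^{-m}\le\sqrt{\ell/N}$ and $b\le5mB$. □

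**Proof of Proposition 4** Fix an edge $e$, and let $\sigma_e^2=\sum_{i\in e}\sigma_i^2$. Since edges are exposed faces, there is $x^0$ with $x^0(e)=0$ and $x^0(\tilde e)>0$ for all other edges $\tilde e$. Let $x_i$ have unconditional mean
$$Mx_i^0-t\,\sigma_i^2\,1\{i\in e\}/\sigma_e .$$
As $M\to\infty$, the set $\mathcal X-Mx^0$ increases to the half-space $\{x(e)\ge0\}$. The conditional law of $x-Mx^0$ therefore converges, in total variation and in first moments, to a normal law conditioned on that half-space.

In the limit, $x(e)/\sigma_e$ is sufficient for $t$ and has density $f_t$. Moreover $E\xi_i=1\{i\in e\}\sigma_ih(t)/\sigma_e$. Take $t^{(1)}=B\sigma_e/(3\max_{i\in e}\sigma_i)$ and $t^{(0)}=0.9\,t^{(1)}$. At both values, $E\xi_i\le B/3+1<B$.

For $t>0$, $f_t$ is stochastically smaller than the exponential law with rate $t$, so its variance is at most $2/t^2$. The Kullback–Leibler divergence between the two limits is thus at most $(t^{(1)}/t^{(0)}-1)^2=1/81$. By Pinsker's inequality, their total variation distance is below $1/8$. The targets differ by at least $B|w(e)|/(30\bar\sigma)$. Lemma 4 with large $M$ gives the second term of the bound.

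For the first term, compare $\mu=M\epsilon$ with $\mu+\Sigma\eta/(10s)$. As $M\to\infty$, selection has probability tending to one and the biases vanish. The limiting total variation is at most $1/20$, and the targets differ by $s/10$. □

**Proof of Corollary 1** For (a), $s\le\bar\sigma/\sqrt N$ and $\max_ew(e)\ge\ell/N$. Apply (2) and Proposition 4. For the upper bound in (b), use Proposition 3 with $m=\lceil1+\log(n/\bar\ell)\rceil$, noting that $\ell\le\bar\ell$ and $N\le n$. For the lower bound, take $\eta_i=\epsilon_i1\{i\in e\}$ for a longest edge $e$. Then $w(e)/s=\sigma_e\ge\sqrt{\bar\ell}$. □

**Proof of Proposition 5** Let $n_b=n/\ell$. Proposition 4 covers bounded $n_b$, so assume that $n_b$ is large. Give all units in bundle $j$ the mean $-u_j/\sqrt\ell$. The standardized bundle totals are sufficient and independent, with densities $f_{u_j}$, and $\tau=-\sqrt\ell\sum_ju_j$.

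Each unit in bundle $j$ has bias $h(u_j)/\sqrt\ell$. Hence $\mu\in\mathcal M_\theta(B)$ whenever all $u_j\le u:=B\sqrt\ell/2$. Note that $u\ge1$ and $h_0:=h(u)\in[u,2u]$.

*A polynomial peaked at zero.* Let $k=\lfloor c_0\log n_b\rfloor$ for a small absolute constant $c_0$. Put $\delta=(u+\sqrt k)/(20k)$ and $y=e^{\delta r}-1$. With $P_j$ the Legendre polynomials, define
$$p=k^{-2}\sum_{j<k}(2j+1)P_j(1-2y).$$
Then $p=1$ at $r=0$, and $\int_0^1p^2dy=k^{-2}$. The absolute coefficients of $P_j(1-2y)$ sum to $P_j(3)\le6^j$. Hence $|p|\le(6y)^k\le e^{4k\delta r}$ for $r\ge r_1:=(\log2)/\delta$. As a polynomial in $e^{\delta r}$, $p$ has absolute coefficients summing to at most $12^k$.

If $u<\sqrt k$, then $r_1/2\ge\sqrt k$. In all cases, therefore, $u+r_1/2\ge(u+\sqrt k)/2=10k\delta$, and $f_u(r)\le h_0e^{-10k\delta r}$ for $r\ge r_1$. Splitting the integrals at $r_1$ gives
$$E_up^2\le\nu:=\frac{2h_0}{\delta k^2}=\frac{40h_0}{k(u+\sqrt k)}\le\frac{80}k,\qquad E_ue^{k\delta R}\le2^k+5 .$$

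*The priors.* We have $e^{j\delta r}f_u(r)=(E_ue^{j\delta R})f_{u-j\delta}(r)$. It follows that
$$(p-E_up)f_u=\int f_t\,d\pi(t)$$
for a signed measure $\pi$ on $[u-k\delta,u]$. It has total mass zero and variation norm $\|\pi\|\le C_1^k$, with $C_1$ absolute. Let $\gamma=1/(8\sqrt{n_b\nu})$, which is at most $k/\sqrt{n_b}$. For small $c_0$ and large $n_b$, we have $\gamma\|\pi\|\le n_b^{-1/4}$.

Under the two priors, draw the $u_j$ independently from $\gamma\pi_+$ and $\gamma\pi_-$ respectively, placing the remaining mass at $u$. The two marginal densities for a bundle are at least $f_u/2$ and differ by $\gamma(p-E_up)f_u$. Their $\chi^2$ divergence is thus at most $2\gamma^2\nu$. The product laws have Kullback–Leibler divergence at most $1/32$, and so total variation at most $1/8$.

*Separation.* Since $t=f_t(0)-E_tR$, for large $k$
$$\int t\,d\pi=h_0(1-E_up)-\operatorname{Cov}_u(R,p)\ge h_0(1-\sqrt\nu)-\sqrt\nu\ge h_0/2 .$$
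The prior means of $\sum_ju_j$ therefore differ by at least
$$n_b\gamma h_0/2\ge c\sqrt{n_bku(u+\sqrt k)} .$$
The prior standard deviations are at most $n_b^{3/8}k\delta$, which is of smaller order uniformly in $u$. Chebyshev's inequality and Lemma 4 give $\mathcal L^*\ge c\sqrt{nku(u+\sqrt k)}$. Since $s=\sqrt n$ and $k\asymp m$, this is the claim. □

### E.4 Proofs for Results in Section D

The proof of Proposition 6 reads off a normal limit from the expansion of a likelihood ratio, as in the theory of local asymptotic mixed normality (Le Cam and Yang, 2000). Bekerman, Leblé, and Serfaty (2018) use changes of variables in a related way for log-gases. Here the Jacobian factors over clusters.

**Proof of Proposition 6** Normalize $s=1$, and let $\rho=\max_ia_i\ge N^{-1/2}$. By assumption $\rho H^5\to0$, so $N$, $m$, and $b$ diverge. Constants may now depend on the bound for $\ell$ and on the fixed number $\lambda$ below. Define
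$$\omega^2=1+H\sum_ia_i^2E\xi_i,\qquad S^2=\frac{\hat s^2}{\omega^2},\qquad V_i=\frac{w_i}{\omega}\big(1-\bar K(\Delta_i)\big),\qquad F=\mathcal DV .$$

*Step 1: reduction to $F$.* By (3), $\hat\tau-\tau-\omega F=\sum_ia_ig_i(R_i,t_i)$, where $g_i(r,t)=(t+r)\bar K(\sigma_ir)$. By (4), $E_tg_i=\psi_i(t)$. As in the proof of Proposition 3,
$$\Big\|\sum_ia_i\psi_i(t_i)\Big\|_2\le2^{-m}b\sqrt N\le b\rho\to0 .$$
We have $\int\bar K^2\le1/b$ and $(1+(t+r)^2)f_t(r)\le C(1+t_+^3)$. Hence $E_t[g_i^2+(\partial_tg_i)^2]\le C(1+t_+^3)/b$. Lemma 1(b) gives $E(t_i)_+^3\le C(1+b^2E\xi_i)$. By Lemma 3, the centered sum has second moment at most $C\omega^2(1/b+1/m)$. Thus $(\hat\tau-\tau)/\omega=F+o_p(1)$.

*Step 2: size of the standard error.* Let $G=\sum_iw_i^2K(\Delta_i)^2=\sum_ia_i^2K_i(R_i)^2$. The target is aligned and each cluster has at most $\ell$ members of $J$, so
$$1+G\le\hat s^2\le1+\ell G .$$
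Lemma 2(c) gives $EG\le\bar\sigma\omega^2$. This proves the bound on $E\hat s^2$ and shows that $S^2$ is tight.

For a lower bound, apply Lemma 3 with coefficients $a_i^2$ to the functions $K_i(r)^2-Hr/16$. Together with Lemma 2(c), this gives
$$G-\frac H{16}\sum_ia_i^2\xi_i\ \ge\ -\frac H{16}\sum_ia_i^2h(t_i)1\{t_i>b\}-O_p(\rho H^2).$$
By (7), $E[h(t_i)1\{t_i>b\}]\le2E(t_i)_+^{m+1}/b^m\le2^{-m}b\le b\rho^2$, so the right side is $o_p(1)$. By Lemma 1(b), $H\sum_ia_i^2\xi_i=\omega^2-1+O_p(\rho H)$. Therefore $S^2\ge1/16-o_p(1)$.

*Step 3: change of variables.* Extend $V$ to $\mathbb R^n$ by replacing $\Delta_i$ with the positive part of $\min_{e\ni i}x(e)$. Fix $\lambda\in\mathbb R$ and let $T=T_\lambda$. Only coordinates in $J$ move. In these coordinates $\lambda V$ has sup-norm Lipschitz constant $O(\rho H)$, so $T$ is eventually a bijection of $\mathbb R^n$.

If $x(e)\ge0$, then $|V(e)|\le C\rho H\,x(e)$. If $x(e)<0$, then $V(e)=0$. Hence $T$ maps $\mathcal X$ onto itself. It changes every $x(e)$, and so every margin, by at most $\delta=C\rho$. With $\Lambda_\lambda$ as in (6), every nonnegative function $\varphi$ satisfies
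$$E[\varphi(Tx)\Lambda_\lambda(x)]=E\varphi(x).\tag{8}$$

Almost everywhere, $\partial_kV_i=w_iK(\Delta_i)1\{k\in e(i)\}/\omega$. If $k\in e(i)$, then $\Delta_k\le\Delta_i$, with equality exactly when $i$ and $k$ share a cluster. When units are ordered by margin, $\nabla V$ is thus block triangular, with one block of rank at most one for each cluster. It follows that
$$\det(I+\lambda\nabla V)=\prod_\Gamma\big(1+\lambda K(\Delta_\Gamma)w(\Gamma)/\omega\big).$$
Expanding the logarithm gives, uniformly in $x$,
$$\log\Lambda_\lambda=-\lambda F-\tfrac12\lambda^2S_0^2+O(\rho H^3),\tag{9}$$
where
$$\omega^2S_0^2=\sum_ia_i^2\big(1-\bar K(\Delta_i)\big)^2+\sum_\Gamma K(\Delta_\Gamma)^2w(\Gamma)^2 .$$
Lemma 2(a) gives $E|\bar K(\Delta_i)|\le2(1+E\xi_i)/b$, so $E|S_0^2-S^2|\le6/b\to0$. Since $E\Lambda_{\pm1}=1$, (9) shows that $F$ is tight. Hence $\log\Lambda_\lambda$ is tight as well.

We also need uniform integrability of $\Lambda_\lambda$. Put $\bar S^2=(4+\ell G)/\omega^2$, which is tight and at least $S_0^2$. It changes by $O(\rho H^3)$ under $T$. For each $M$, (8) and (9) eventually give
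$$E[\Lambda_\lambda1\{\bar S^2>M\}]\le Pr\{\bar S^2>M-1\},\qquad E[\Lambda_\lambda^21\{\bar S^2\le M\}]\le2e^{\lambda^2M}E\Lambda_{2\lambda}=2e^{\lambda^2M}.$$
These two bounds imply uniform integrability.

*Step 4: $T$ barely changes $\hat s^2$.* Write $j\sim k$ when $j$ and $k$ share a cluster, so that
$$\hat s^2=1+\sum_{j\sim k}w_jw_kK(\Delta_j)K(\Delta_k).$$
Pairs clustered at both $x$ and $Tx$ change this sum by $O(\rho H^3)$.

For the other pairs, let $u_{jk}=\min\{x(e):j\in e,\ k\notin e\}$, with an empty minimum equal to $\infty$. Let $I_k$ indicate that $|\Delta_k-u_{jk}|\le2\delta$ for some $j\in J\cap e(k)$ with $j\ne k$, and put $U=\sum_kw_k^2I_k$. Both $e(k)$ and $u_{jk}$ are functions of $x_{-k}$. Given $x_{-k}$, the density of $\Delta_k$ is at most $1+h(t_k)$. Hence $EU\le C\delta B\le C\rho H$. By (8) and the tightness of $\log\Lambda_\lambda$, we also have $U(Tx)=O_p(\rho H)$.

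Suppose that $j,k\in J$ are clustered at $x$ but not at $Tx$, say with $\Delta_j(Tx)<\Delta_k(Tx)$. The minimizing edge for $j$ at $Tx$ then omits $k$, so
$$\Delta_k(x)=\Delta_j(x)\le u_{jk}(x)\le\Delta_j(Tx)+\delta\le\Delta_k(x)+2\delta .$$
Thus $I_k(x)=1$. Let $\Gamma_k$ be the cluster of $k$. By the Cauchy–Schwarz inequality, the total weight of such pairs is at most $2\sum_kI_kw_kw(\Gamma_k)\le C\sqrt{U(x)}$. Symmetrically, pairs clustered only at $Tx$ have total weight at most $C\sqrt{U(Tx)}$. Since $|K|\le H$,
$$\hat s^2(Tx)-\hat s^2(x)=O_p\big(\rho H^3+\sqrt{\rho H^5}\big)=o_p(1).$$

*Step 5: the limit.* Pass to a subsequence along which $(F,S^2)\to_d(F_\infty,S^2_\infty)$. Apply (8) to $\varphi(S^2)$, with $\varphi$ bounded, nonnegative, and Lipschitz. Steps 3 and 4 yield
$$E\big[\varphi(S_\infty^2)\exp(-\lambda F_\infty-\lambda^2S_\infty^2/2)\big]=E\varphi(S_\infty^2)\qquad\text{for all }\lambda .$$
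Hence $F_\infty$ given $S_\infty$ is $N(0,S_\infty^2)$. By Step 2, $S_\infty\ge1/4$, so $F/S\to_dN(0,1)$. Every subsequence has a further subsequence of this kind, and Step 1 completes the proof. □

**Proof of Corollary 2** Here $B$ and $b$ are $O(\sqrt{\log n})$, $m=O(\log n)$, and $\max_i|\eta_i|/s\le n^{-\kappa/2}$. By Proposition 1(a), Proposition 6 applies along every admissible sequence of menus, winners, and means. This gives the uniform statements. □
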